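# Almost Sure Convergence of Broadcast-Based Random Projection under Minimal Connectivity with One Real Number and O(log n) Bits of Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the asynchronous broadcast-based random projection algorithm of Zhu et al., in which $n$ agents minimize a sum of convex costs over an intersection of convex sets. It is known to converge with probability 1 when the broadcasts are independent and identically distributed over an undirected graph. We keep the recursion and design new stepsizes. With them, all agents converge with probability 1 to a common optimal point on every broadcast schedule on which any choice of stepsizes could guarantee this. The schedule may be unknown, directed, unbalanced, and nonstationary, with arbitrarily long outages. The rule adds one real number and $\lceil\log_2(12n)\rceil$ bits to each message. The agents may have different constraint sets, the costs may be nonsmooth and grow arbitrarily fast away from the feasible set, and the subgradient errors may have infinite variance. We also show that stepsizes based only on an agent's own update times cannot achieve this.

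## 1. Introduction

Estimation in sensor networks, learning from dispersed data, and resource allocation all lead to the minimization of a sum of convex functions held by different agents [2, 3]. In the standard methods, an agent averages its estimate with those it hears, takes a subgradient step, and projects onto its constraint set.

When a constraint set has very many components or is revealed gradually, one projects onto a randomly drawn component instead [4]. Lee and Nedić developed this technique for synchronous networks [5] and for pairwise gossip [6]. Zhu et al. [1] combined it with the one-way broadcast protocol of [7, 8]. Their main result, [1, Theorem 5], gives convergence with probability 1 when the stepsize of agent $i$ is $1/\Phi_i(t)$, the reciprocal of its number of updates.

That result depends on a balance property: the mixing matrices are independent, identically distributed, and doubly stochastic in expectation. Aghajan and Touri [9] allow dependent matrices but retain balance in conditional expectation. Without balance, the projected subgradient method may minimize a wrongly weighted sum or fail to converge [10].

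Several remedies are known. Push-sum [11] needs out-degrees, which a broadcaster with failing links does not know. The rescaling of Mai and Abed [12] needs a fixed matrix. The stepsizes of Lou et al. [13] for general switching graphs depend on future matrices. Closest to our setting are two methods for switching row stochastic matrices. Xie et al. [14] solve constrained convex problems in epigraph form, using exact function values and subgradients. Liang, Song, and Yuan [15] treat smooth, possibly nonconvex, unconstrained problems. Both methods add $n$ real numbers to every message, and both assume strong connectivity over every time window of a fixed length.

Our aim is to determine exactly what the recursion of [1] needs from the network, and to reach that limit with short messages. The contributions are the following.

- (i) We give a condition on the broadcast schedule that is necessary for convergence under any stepsizes, and one stepsize rule under which it is sufficient for convergence of every agent with probability 1. The overhead is one real number and $O(\log n)$ bits per message.
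- (ii) The same theorem weakens the other three hypotheses used in the proof of [1, Theorem 5]. Subgradients need to be bounded only near the feasible set, the local constraint sets may differ, and finite variance is replaced by a tail condition of $L\log L$ type.
- (iii) We prove that neither $1/\Phi_i(t)$ nor any other function of an agent's own update times can replace our rule, and that a first moment bound on the errors is insufficient for every rule.

As in [14, 15], the agents know $n$ and their own labels. The rule makes the recursion imitate the cyclic incremental method [16]. Steering an average by repeatedly resetting one agent's value to a target is the anchoring idea of [15]; we share a single scalar among all agents by letting them take turns. The end of a turn is detected by a circulating token, in the manner of termination detection [17]. Clipping is a standard response to heavy tails [18]. The analysis uses absolute probability sequences [19] and a variant of Bauschke's innate regularity [20]. Its main new tool is a jointly convex potential, which bounds the error of a cycle independently of how many broadcasts and projections the cycle contains.

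Section 2 describes the algorithm and the assumptions, and Section 3 states the results. Convergence is proved in Section 4 and the negative results in Section 5. Section 6 concludes.

*Notation.* Vectors in $\mathbb R^d$ are boldface and $\|\cdot\|$ is the Euclidean norm. For a closed convex set $\mathcal C$, the projection is $P_{\mathcal C}$ and the distance is $\rho(\cdot,\mathcal C)$. We write $\mathbf 1$ for the all-ones vector in $\mathbb R^n$ and $(s)_+=\max\{s,0\}$. Inequalities between vectors are entrywise, and congruences are modulo $n$.

## 2. Algorithm Description and Assumptions

The agents form the set $\mathcal V=\{1,\dots,n\}$, $n\ge2$. The problem is

$$
\text{minimize }\ \phi(\mathbf x)=\sum_{i=1}^n\phi_i(\mathbf x)\quad\text{subject to }\ \mathbf x\in\mathcal X=\bigcap_{i=1}^n\mathcal X_i,\qquad \mathcal X_i=\bigcap_{j\in\Theta_i}\mathcal X_i^j. \tag{1}
$$

For $S\subseteq\mathcal V$, put $\mathcal X_S=\bigcap_{i\in S}\mathcal X_i$, with $\mathcal X_\emptyset=\mathbb R^d$.

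### 2.1. Algorithm Description

At time $t\ge1$, agent $I_t$ broadcasts and the agents in $J_t\subseteq\mathcal V\setminus\{I_t\}$ receive the message. The sequence $(I_t,J_t)$ is the *schedule*. Fix $\beta\in(0,1)$. For $i\in J_t$, row $i$ of the stochastic matrix $Q(t)$ has $\beta$ in column $I_t$ and $1-\beta$ in column $i$. The other rows are those of the identity. From arbitrary fixed initial points, the recursion of [1] is

$$
\mathbf z_i(t)=\sum_j[Q(t)]_{ij}\mathbf x_j(t-1),\qquad
\mathbf x_i(t)=\begin{cases}P_{\mathcal X_i^{\omega_i(t)}}[\mathbf z_i(t)-\alpha_i(t)\mathbf g_i(t)],&i\in J_t,\\ \mathbf z_i(t),&i\notin J_t.\end{cases} \tag{2}
$$

Here $\omega_i(t)\in\Theta_i$ is random, and $\mathbf g_i(t)=\nabla\phi_i(\mathbf z_i(t))+\boldsymbol\epsilon_i(t)$ is a subgradient with an error. Only the stepsizes $\alpha_i(t)$ will differ from [1]. Put

$$
\gamma=\frac1{4n+12},\qquad b_m=m^\gamma,\qquad \eta_m=\frac1{2nm}.
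$$

Agent $i$ stores a *level* $y_i$ and a *record* $w_i$, both initially $0$. It also stores a *token* $(q,k,f)$, initially $(0,1,1)$, whose entries are called the counter, the phase, and the flag. The broadcaster attaches its level and token to its message. Each $i\in J_t$ then performs three steps.

**Step 1.** Set $\tilde y=\beta y_{I_t}(t-1)+(1-\beta)y_i(t-1)$. Adopt the received token if its counter is larger than the stored one. Call the resulting token $(q,k,f)$ and put $m=\lceil k/n\rceil$.

**Step 2.** Set $\delta_i(t)=k-\tilde y$ if $k\equiv i$, and $\delta_i(t)=0$ otherwise. Set $y_i(t)=\tilde y+\delta_i(t)$ and $w_i\leftarrow\min\{w_i,y_i(t)\}$. Use the stepsize

$$
\alpha_i(t)=\frac{\delta_i(t)}m\cdot\frac{b_m}{\max\{b_m,\|\mathbf g_i(t)\|\}}. \tag{3}
$$

**Step 3.** If $q+1\equiv i$, *stamp* the token by doing the following in order:

- set $q\leftarrow q+1$;
- if $w_i<k-\eta_m$, set $f\leftarrow0$;
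- set $w_i\leftarrow y_i(t)$;
- if $i=n$, set $k\leftarrow k+f$ and then $f\leftarrow1$.

An agent outside $J_t$ changes nothing, and we put $\delta_i(t)=0$ for it.

In phase $k$, the agent congruent to $k$ keeps raising its level to $k$ and takes steps proportional to the increase. Levels are averaged exactly as estimates are, so they measure how much of these steps has reached each agent. The token ends the phase once all levels are certified to be close to $k$.

### 2.2. Assumptions

We treat the schedule as fixed and unknown to the agents. A random schedule is covered by conditioning on it, provided that Assumptions 3 and 4 remain valid after conditioning. This is so in [1], where later broadcasts are independent of everything generated before them. Let $\mathcal F_t$ be the history up to time $t$. Sampled projections and subgradient selections are taken to be measurable.

Let $Q^l(t)$ be $Q(t)$ with row $l$ replaced by zeros if $l\in J_t$, and $Q^l(t)=Q(t)$ otherwise. Define

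$$
\Pi(t,s)=Q(t)\cdots Q(s+1),\qquad \Pi^l(t,s)=Q^l(t)\cdots Q^l(s+1),
$$

with empty products equal to the identity.

**Assumption 1.** For every $s\ge0$, as $t\to\infty$,

(a) $\Pi(t,s)\to\mathbf 1\pi(s)^\top$ for some probability vector $\pi(s)$;

(b) $\Pi^l(t,s)\to0$ for every $l\in\mathcal V$.

Part (a) says that plain averaging reaches agreement. Part (b) says that an agent which resets its value to a constant at each of its updates draws everyone to that constant. No rate is required in either part.

**Assumption 2.** The sets $\mathcal X_i^j$ are closed and convex, $\mathcal X\ne\emptyset$, and each $\phi_i:\mathbb R^d\to\mathbb R$ is convex. There are $\rho_0,L>0$ such that all subgradients of $\phi_i$ at points with $\rho(\mathbf x,\mathcal X)\le\rho_0$ have norm at most $L$.

The bound is automatic if $\mathcal X$ is bounded. It also holds for Lipschitz gradients that are bounded on $\mathcal X$, as in [5]. In [1] the bound is stated on $\mathcal X$, but inequality (13) there applies it at $\mathbf z_i(t)$, which may be arbitrarily far from $\mathcal X$.

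**Assumption 3.** The index $\omega_i(t)$ is independent of $\mathcal F_{t-1}$, and its law does not depend on $t$. With $r_i(\mathbf x)=\mathbb E[\rho(\mathbf x,\mathcal X_i^{\omega_i(t)})]$, there is $c>0$ such that

$$
\rho(\mathbf x,\mathcal X_S)\le c\,(1+\|\mathbf x\|)\sum_{i\in S}r_i(\mathbf x)\qquad\text{for all }\mathbf x\in\mathbb R^d,\ S\subseteq\mathcal V. \tag{4}
$$

In [1] it is assumed that $\rho^2(\mathbf x,\mathcal X)\le c_i\mathbb E[\rho^2(\mathbf x,\mathcal X_i^{\omega_i(t)})]$ for each $i$. The right side is at most $c_i\rho(\mathbf x,\mathcal X)r_i(\mathbf x)$. Hence that hypothesis implies (4), and it also forces $\mathcal X_i=\mathcal X$ for every $i$.

Condition (4) allows different sets. Suppose there are finitely many components, each drawn with positive probability. If they are polyhedra, (4) follows from Hoffman's bound [21]. It also holds if $\mathcal X$ contains a ball with center $\mathbf v$ and radius $R>0$. Indeed, if $\varepsilon$ is the largest distance from $\mathbf x$ to the components concerned, then $(R\mathbf x+\varepsilon\mathbf v)/(R+\varepsilon)$ lies in all of them (compare [3]).

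**Assumption 4.** There is a nonincreasing $\tau:[0,\infty)\to[0,\infty)$ with $\int_1^\infty\tau(b)\,db/b<\infty$ such that, for all $t$, $i\in J_t$, and $b\ge0$,

$$
\mathbb E[\boldsymbol\epsilon_i(t)\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[(\|\boldsymbol\epsilon_i(t)\|-b)_+\mid\mathcal F_{t-1}]\le\tau(b).
$$

The tail condition holds if some conditional moment of order greater than $1$ is uniformly bounded. For errors independent of the past with a common law, $\mathbb E[\|\boldsymbol\epsilon\|\log(1+\|\boldsymbol\epsilon\|)]<\infty$ suffices. Assumption 4 of [1] is printed with a first moment, but inequality (30) there uses a second moment. Theorem 7(c) shows that the printed version cannot be enough.

## 3. Main Results

Let $\phi^*$ and $\mathcal X^*$ be the optimal value and the optimal set of (1). The first result is the convergence theorem.

**Theorem 5.** *Suppose that Assumptions 1–4 hold and $\mathcal X^*\ne\emptyset$. Run (2) with the stepsizes of Steps 1–3. Then, with probability 1, there is $\mathbf x^*\in\mathcal X^*$ such that*

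$$
\lim_{t\to\infty}\mathbf x_i(t)=\mathbf x^*\qquad\text{for every }i\in\mathcal V.
$$

*Besides the estimate, a broadcast needs to carry only one real number and $\lceil\log_2(12n)\rceil$ bits.*

To compare Assumption 1 with the usual hypotheses, call a time window *complete* if it has the following property for all $l,j\in\mathcal V$. It contains a reception by $l$, followed at strictly increasing times by a chain of transmissions leading from $l$ to $j$. The chain may be empty if $j=l$.

**Corollary 6.** *Assumption 1 holds, so that Theorem 5 applies, if for some $B$ there are infinitely many complete windows of length $B$, however far apart. In particular, it holds*

*(a) if, for some $B_0$, the links used in any $B_0$ consecutive broadcasts form a strongly connected digraph;*

*(b) with probability 1, if the schedule is stationary and ergodic and the links used with positive probability form a strongly connected digraph.*

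Case (a) is the connectivity hypothesis of [14, 15]. Case (b) contains the model of [1], as well as directed links with bursty, correlated failures.

The second theorem shows what cannot be relaxed. An *instance* consists of costs, sets, sampling laws, errors, and initial points satisfying Assumptions 2–4, with $\mathcal X^*\neq\emptyset$. It is *solved* if all estimates converge to a common optimal point with probability 1.

**Theorem 7.** *(a) If a schedule violates Assumption 1, there is an instance that (2) does not solve for any stepsizes.*

*(b) There are two periodic schedules on three agents, both satisfying Assumption 1, with the following property. If each $\alpha_i(t)\ge0$ is a function only of $i$, $t$, and the reception times of agent $i$, then some instance is not solved on one of the two schedules. This includes $\alpha_i(t)=1/\Phi_i(t)$.*

*(c) Suppose that the tail condition in Assumption 4 is replaced by a uniform bound on $\mathbb E[\|\boldsymbol\epsilon_i(t)\|\mid\mathcal F_{t-1}]$. Then, on any schedule, no stepsize rule that sees the costs only through the vectors $\mathbf g_i(t)$ solves every instance.*

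By Theorems 5 and 7(a), a schedule admits stepsizes solving every instance if and only if it satisfies Assumption 1, and Steps 1–3 work on all such schedules.

## 4. Analysis of Convergence Results

Throughout this section the hypotheses of Theorem 5 hold. Levels, tokens, and the numbers $\delta_i(t)$ depend on the schedule alone, so they are deterministic. We begin with their properties.

**Lemma 8.** *(a) All $\delta_i(t)$ are nonnegative. At any time, the counters of two agents differ by at most $n-1$ and their phases by at most $1$.*

*(b) For every $k\ge1$, phase $k+1$ is created at a finite time $t_k$, and $y_j(t)\ge k-\eta_{\lceil k/n\rceil}$ for all $j$ and all $t\ge t_k$.*

*Proof.* (a) A counter value $q\ge1$ can be created only by the agent congruent to $q$. It is created at most once, because an agent's counter never decreases. Thus a token is determined by its counter. Its phase is a nondecreasing function of the counter and can increase only at multiples of $n$, by one.

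If $q$ is the largest counter present, each agent has a counter of at least $q-n+1$. This gives both bounds on the differences. Step 1 retains the larger of the two phases, so by induction no agent's level exceeds its phase. Hence $\delta_i(t)\ge0$. Since $y(t)=Q(t)y(t-1)+\delta(t)$, the minimum level is nondecreasing.

(b) The largest counter tends to infinity. Otherwise it has a final value $q$, held by some agent $l$ at some time $s$. By Assumption 1(b), all row sums of $\Pi^l(t,s)$ are eventually below $1$. Every agent is then reached from $l$ by transmissions after time $s$, and so holds $q$. Assumption 1(b) also implies that each agent receives infinitely often. The agent congruent to $q+1$ therefore stamps the token, a contradiction.

Call the stamps that create the counters $(p-1)n+1,\dots,pn$ the $p$th *sweep*. Suppose that phase $k$ is reached and never ends. From some time $s$ on, all agents hold phase $k$. With $l\equiv k$,

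$$
k\mathbf 1-y(t)=\Pi^l(t,s)\,(k\mathbf 1-y(s))\to0 .
$$

Thus all levels eventually stay above $k-\eta_{\lceil k/n\rceil}$, and after a further full sweep so do all records. The next sweep keeps $f=1$ and ends the phase, a contradiction.

Finally, suppose that sweep $p$ ends phase $k$. Each agent's record was at least $k-\eta_{\lceil k/n\rceil}$ when it stamped in this sweep. That record is the minimum of its level since its previous stamp, or since time $0$ if $p=1$. These $n$ time intervals all contain the time at which sweep $p-1$ ended (time $0$ if $p=1$). At that time all levels satisfied the bound, and the minimum level never decreases. $\square$

Put $T_0=0$ and $T_m=t_{mn}$, and call $(T_{m-1},T_m]$ *cycle $m$*. For a given cycle, define the weight with which the steps of agent $i$ have reached agent $j$:

$$
h_{ji}(t)=\sum_{s=T_{m-1}+1}^{t}[\Pi(t,s)]_{ji}\,\delta_i(s),\qquad T_{m-1}\le t\le T_m .
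$$

**Lemma 9.** *Every positive $\delta_i(t)$ in cycle $m$ is computed with the phase $(m-1)n+i$. Moreover, for all $i,j,l$ and $T_{m-1}\le t\le T_m$,*

$$
\sum_{i'}h_{ji'}(t)\le n+1,\qquad |h_{ji}(T_m)-1|\le\frac1{nm},\qquad \Pi^l(T_m,T_{m-1})\mathbf 1\le\frac1{2n}\mathbf 1. \tag{5}
$$

*Proof.* Put $k_0=(m-1)n$. If $m\ge2$, then at time $T_{m-1}$ the agents $i<n$ hold phase $k_0$, which is not congruent to $i$, and agent $n$ holds phase $k_0+1$. Also, no phase above $k$ is used in Step 2 at or before time $t_k$. This proves the first claim, including for $m=1$.

For $0\le l\le n$, define the partial levels

$$
y^{(l)}_j(t)=[\Pi(t,T_{m-1})y(T_{m-1})]_j+\sum_{i\le l}h_{ji}(t).
$$

Then $y^{(l)}\le y^{(n)}=y$. We claim that

$$
y_j^{(l)}(t)\le k_0+l\ \text{ throughout the cycle},\qquad y_j^{(l)}(T_m)\ge k_0+l-\frac1{nm}. \tag{6}
$$

At time $T_{m-1}$ all levels lie in $[k_0-1/(nm),k_0]$, by Lemma 8 or by the initialization. This settles $l=0$.

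For $l\ge1$, the vector $y^{(l)}$ evolves by averaging, except when $\delta_i(t)>0$ for some $i\le l$. In that case $y_i^{(l)}(t)\le y_i(t)=k_0+i$, which gives the upper bound. At time $t_{k_0+l}$ we have $y^{(l)}=y\ge(k_0+l-\eta_m)\mathbf 1$, and the minimum of $y^{(l)}$ never decreases. This proves (6). Subtraction gives the first two bounds in (5).

For the last bound, put $k=k_0+l$. We show by induction that

$$
\Pi^l(t,T_{m-1})\mathbf 1\le k\mathbf 1-y(t),\qquad T_{m-1}\le t\le t_k .
$$

Initially the right side is at least $\mathbf 1$. When agent $l$ receives, its entry on the left is $0$, and $y_l(t)\le k$. When $\delta_j(t)>0$ for some $j\ne l$, we have $y_j(t)\le k-1$, while the entry on the left is at most $1$. In all other cases both sides are averaged with the same weights. At time $t_k$ the right side is at most $\eta_m\mathbf 1$, and the later factors $Q^l(t)$ have row sums at most $1$. $\square$

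Put $\hat{\mathbf g}_i(t)=b_m\mathbf g_i(t)/\max\{b_m,\|\mathbf g_i(t)\|\}$ in cycle $m$. By Lemma 9,

$$
\alpha_i(t)\mathbf g_i(t)=\frac{\delta_i(t)}m\,\hat{\mathbf g}_i(t),\qquad \|\hat{\mathbf g}_i(t)\|\le b_m .
$$

For $\mathbf u\in\mathcal X$, let $R_m=R_m(\mathbf u)=\max_j\|\mathbf x_j(T_m)-\mathbf u\|$. The projections in (2) do not increase the distance to $\mathbf u$. Hence (5) gives, for all $j$ and all $t$ in cycle $m$,

$$
\max\{\|\mathbf x_j(t)-\mathbf u\|,\|\mathbf z_j(t)-\mathbf u\|\}\le R_{m-1}+(n+1)\frac{b_m}m\le C_0b_m , \tag{7}
$$

where $C_0=R_0+(n+1)/\gamma$. The second inequality follows by summing the first over cycles, using $\sum_{p\le m}p^{\gamma-1}\le m^\gamma/\gamma$.

We measure optimality by

$$
F(\mathbf x)=\phi(P_{\mathcal X}[\mathbf x])-\phi^*+\rho(\mathbf x,\mathcal X).
$$

This function is continuous and nonnegative, and it vanishes exactly on $\mathcal X^*$. Below, $C$ denotes deterministic constants that may depend on the instance and on $\mathbf u$, but not on $m$ or $t$. The next lemma is the basic relation for one cycle.

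**Lemma 10.** *Fix $\mathbf u\in\mathcal X^*$. There are deterministic sequences $\kappa_m\downarrow0$ and $e_m\ge0$ with $\sum_me_m<\infty$ such that the quantities*

$$
V_j(m)=\|\mathbf x_j(T_m)-\mathbf u\|^2+\kappa_{m+1}\,\rho(\mathbf x_j(T_m),\mathcal X)
$$

*satisfy, with probability 1,*

$$
V_j(m)\le[\Pi(T_m,T_{m-1})V(m-1)]_j-\frac2mF(\mathbf x_j(T_m))+\zeta_j(m)+e_m(1+R_{m-1}). \tag{8}
$$

*Here $\zeta_j(m)$ is $\mathcal F_{T_m}$-measurable, $\mathbb E[\zeta_j(m)\mid\mathcal F_{T_{m-1}}]=0$, and $|\zeta_j(m)|\le Cm^{-3/4}$.*

*Proof.* Fix $m$ and write $a=1/m$, $b=b_m$. For an update of $i\in J_t$ in cycle $m$, abbreviate $\mathbf z=\mathbf z_i(t)$, $\delta=\delta_i(t)$, $\hat{\mathbf g}=\hat{\mathbf g}_i(t)$, and $\bar{\mathbf g}=\mathbb E[\hat{\mathbf g}\mid\mathcal F_{t-1}]$.

*The costs.* Define

$$
\psi_i(\mathbf x)=\inf_{\mathbf v\in\mathcal X}\{\phi_i(\mathbf v)+L\|\mathbf x-\mathbf v\|\}-\phi_i(\mathbf u).
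$$

This function is convex and $L$-Lipschitz, and it equals $\phi_i-\phi_i(\mathbf u)$ on $\mathcal X$. It does not increase under projection onto a closed convex set containing $\mathcal X$, because no distance in the infimum increases.

Let $\tau_m=\tau(b/2)$ if $b\ge2L$, and $\tau_m=L+\tau(0)$ otherwise. Assumption 4 and the integral test give $\sum_m\tau_m/m<\infty$. With $\Gamma_m=(2L+(L+1)C_0/\rho_0)\,b^2$, we claim that

$$
\psi_i(\mathbf z)-\Gamma_m\rho(\mathbf z,\mathcal X)\le\langle\bar{\mathbf g},\mathbf z-\mathbf u\rangle+\tau_m\|\mathbf z-\mathbf u\|. \tag{9}
$$

Suppose first that $\rho(\mathbf z,\mathcal X)\le\rho_0$. Then

$$
\|\bar{\mathbf g}-\nabla\phi_i(\mathbf z)\|\le\mathbb E[(\|\mathbf g_i(t)\|-b)_+\mid\mathcal F_{t-1}]\le\tau_m .
$$

Taking $\mathbf v=P_{\mathcal X}[\mathbf z]$ in the infimum gives

$$
\psi_i(\mathbf z)-2L\rho(\mathbf z,\mathcal X)\le\phi_i(\mathbf z)-\phi_i(\mathbf u)\le\langle\nabla\phi_i(\mathbf z),\mathbf z-\mathbf u\rangle ,
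$$

and (9) follows. If $\rho(\mathbf z,\mathcal X)>\rho_0$, then (7) gives

$$
\psi_i(\mathbf z)-\langle\bar{\mathbf g},\mathbf z-\mathbf u\rangle\le(L+b)C_0b\le\Gamma_m\rho(\mathbf z,\mathcal X),
$$

so (9) holds again.

*The constraints.* Put

$$
\bar c=c(1+\|\mathbf u\|+C_0b),\qquad \lambda=2\big(nL+1+(n+1)\Gamma_m\big),\qquad \Lambda=\lambda(1+\bar c)^n,
$$

and define $G_S(\mathbf x)=\lambda(1+\bar c)^{n-|S|}\rho(\mathbf x,\mathcal X_S)$ for $S\subseteq\mathcal V$. The choice of $\gamma$ ensures that

$$
b^2+\Lambda b\le Cb^{n+3}=Cm^{1/4}. \tag{10}
$$

Let $i\notin S$ and $\mathbf v=P_{\mathcal X_S}[\mathbf z]$. Then $\|\mathbf v-\mathbf u\|\le C_0b$, and $r_j(\mathbf v)=0$ for $j\in S$. Apply (4) to $S\cup\{i\}$ at $\mathbf v$. Since $r_i$ is $1$-Lipschitz,

$$
\rho(\mathbf z,\mathcal X_{S\cup\{i\}})\le\|\mathbf z-\mathbf v\|+\bar c\,r_i(\mathbf v)\le(1+\bar c)\rho(\mathbf z,\mathcal X_S)+\bar c\,r_i(\mathbf z).
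$$

Consequently,

$$
G_{S\cup\{i\}}(\mathbf z)\le G_S(\mathbf z)+\Lambda r_i(\mathbf z). \tag{11}
$$

For the analysis only, attach to each agent $j$ a probability vector $\mu_j(t)$ indexed by the subsets of $\mathcal V$. At time $T_{m-1}$ it is concentrated on $\emptyset$. At time $t$ these vectors are first averaged by $Q(t)$. Then each $i\in J_t$ moves the mass of every $S\not\ni i$ to $S\cup\{i\}$. Let $\sigma_i(t)\le1$ be the mass moved, with $\sigma_i(t)=0$ for $i\notin J_t$.

A move raises the mean of $|S|$ by $\sigma_i(t)$, and this mean is at most $n$. Together with (5), this gives

$$
\sum_{t=T_{m-1}+1}^{T_m}\sum_i[\Pi(T_m,t)]_{ji}\,\big(\delta_i(t)+\sigma_i(t)\big)\le2n+1. \tag{12}
$$

Also $\sum_{S\not\ni l}\mu_{jS}(t)=[\Pi^l(t,T_{m-1})\mathbf 1]_j$, since both sides obey the same recursion. By (5) and a union bound,

$$
\mu_{j\mathcal V}(T_m)\ge1/2. \tag{13}
$$

*The potential.* Let $\mathcal H$ be the compact convex set of pairs $\theta=(h,\mu)$ with $h\in\mathbb R^n$, $h\ge0$, $\sum_ih_i\le n+1$, and $\mu$ a probability vector on the subsets of $\mathcal V$. On $\mathbb R^d\times\mathcal H$, define

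$$
\begin{aligned}
A(\mathbf x,\theta)&=\sum_ih_i\psi_i(\mathbf x)+\Gamma_m\Big(n+1-\sum_ih_i\Big)\rho(\mathbf x,\mathcal X)+\sum_S\mu_SG_S(\mathbf x),\\
W(\mathbf x,\theta)&=\|\mathbf x-\mathbf u\|^2+2aA(\mathbf x,\theta)+Ka^2\|\theta\|^2,\qquad K=(n+2^n)\Lambda^2 .
\end{aligned}
$$

The first term of $A$ holds the contribution of each cost until the cycle ends. The second pays for infeasibility in (9). The third restores that reserve for the next cycle.

We show that $W$ is jointly convex. For fixed $\theta\in\mathcal H$, the function $A(\cdot,\theta)$ is convex and $C\Lambda$-Lipschitz. Moreover, $A(\mathbf x,\theta)=A_0(\mathbf x)+\langle\theta,\Psi(\mathbf x)\rangle$, where the $n+2^n$ components of $\Psi$ are $\Lambda$-Lipschitz. For a convex combination $(\bar{\mathbf x},\bar\theta)=\sum_jp_j(\mathbf x_j,\theta_j)$,

$$
\begin{aligned}
\sum_jp_jA(\mathbf x_j,\theta_j)
&=\sum_jp_jA(\mathbf x_j,\bar\theta)+\sum_jp_j\langle\theta_j-\bar\theta,\Psi(\mathbf x_j)-\Psi(\bar{\mathbf x})\rangle\\
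&\ge A(\bar{\mathbf x},\bar\theta)-\sqrt K\sum_jp_j\|\theta_j-\bar\theta\|\,\|\mathbf x_j-\bar{\mathbf x}\|.
\end{aligned}
$$

After multiplication by $2a$, the loss is at most $\sum_jp_j(\|\mathbf x_j-\bar{\mathbf x}\|^2+Ka^2\|\theta_j-\bar\theta\|^2)$. This is exactly the gain from the two quadratic terms of $W$, so $W$ is convex.

*One update.* Put $\theta_j(t)=((h_{ji}(t))_i,\mu_j(t))\in\mathcal H$ and $W_j(t)=W(\mathbf x_j(t),\theta_j(t))$. For $i\in J_t$, write $\theta=\theta_i(t)$, $\sigma=\sigma_i(t)$, and $\tilde\theta=\sum_j[Q(t)]_{ij}\theta_j(t-1)$. Convexity gives

$$
W(\mathbf z,\tilde\theta)\le\sum_j[Q(t)]_{ij}W_j(t-1). \tag{14}
$$

Let $\mathcal C=\mathcal X_i^{\omega_i(t)}$, $D=\rho(\mathbf z,\mathcal C)$, and $\mathbf p=\mathbf z-a\delta\hat{\mathbf g}$, so that $\mathbf x_i(t)=P_{\mathcal C}[\mathbf p]$. We have $\|\mathbf x_i(t)-\mathbf u\|^2\le\|\mathbf p-\mathbf u\|^2-\rho^2(\mathbf p,\mathcal C)$ and $\rho^2(\mathbf p,\mathcal C)\ge D^2/2-a^2\delta^2b^2$. Hence

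$$
\|\mathbf x_i(t)-\mathbf u\|^2\le\|\mathbf z-\mathbf u\|^2-2a\delta\langle\hat{\mathbf g},\mathbf z-\mathbf u\rangle+2a^2\delta^2b^2-\tfrac12D^2. \tag{15}
$$

Every $S$ with $\mu_{iS}(t)>0$ contains $i$, and so $\mathcal X_S\subseteq\mathcal C$. Thus projection onto $\mathcal C$ increases no term of $A(\cdot,\theta)$. Using this, the Lipschitz bound, and then (9) and (11), we obtain

$$
\begin{aligned}
A(\mathbf x_i(t),\theta)&\le A(\mathbf p,\theta)\le A(\mathbf z,\theta)+C\Lambda a\delta b\\
&\le A(\mathbf z,\tilde\theta)+\delta\langle\bar{\mathbf g},\mathbf z-\mathbf u\rangle+\delta\tau_m\|\mathbf z-\mathbf u\|+\sigma\Lambda r_i(\mathbf z)+C\Lambda a\delta b .
\end{aligned} \tag{16}
$$

We also have $\delta\le n+1$ and

$$
\|\theta\|^2\le\|\tilde\theta\|^2+C(\delta+\sigma),\qquad 2a\sigma\Lambda D\le\tfrac12D^2+2a^2\sigma^2\Lambda^2 .
$$

Combining these facts with (7), (10), and (14)–(16) yields

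$$
W_i(t)\le\sum_j[Q(t)]_{ij}W_j(t-1)+\xi_i(t)+C(\delta+\sigma)\Big(m^{-3/2}+\frac{\tau_m}m(1+R_{m-1})\Big), \tag{17}
$$

where

$$
\xi_i(t)=2a\delta\langle\bar{\mathbf g}-\hat{\mathbf g},\mathbf z-\mathbf u\rangle+2a\sigma\Lambda\,(r_i(\mathbf z)-D).
$$

This variable has conditional mean zero given $\mathcal F_{t-1}$. Both $D$ and $r_i(\mathbf z)$ lie in $[0,\|\mathbf z-\mathbf u\|]$, so (7) and (10) give $|\xi_i(t)|\le C(\delta+\sigma)m^{-3/4}$. For $i\notin J_t$, (17) holds with $\delta=\sigma=\xi_i(t)=0$.

*One cycle.* Define

$$
\zeta_j(m)=\sum_{t=T_{m-1}+1}^{T_m}\sum_i[\Pi(T_m,t)]_{ji}\,\xi_i(t).
$$

The coefficients are deterministic, so by (12) this variable has the stated properties. Iterating (17) and using (12) gives

$$
W_j(T_m)\le\sum_l[\Pi(T_m,T_{m-1})]_{jl}W_l(T_{m-1})+\zeta_j(m)+C\Big(m^{-3/2}+\frac{\tau_m}m(1+R_{m-1})\Big). \tag{18}
$$

Set $\kappa_m=2(n+1)\Gamma_m/m$. This is a constant multiple of $m^{2\gamma-1}$, so it decreases to $0$. At the start of the cycle,

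$$
W_l(T_{m-1})=V_l(m-1)+Ka^2\le V_l(m-1)+Cm^{-3/2}.
$$

At its end, put $\mathbf x=\mathbf x_j(T_m)$. We have $\sum_i\psi_i(\mathbf x)\ge\phi(P_{\mathcal X}[\mathbf x])-\phi^*-nL\rho(\mathbf x,\mathcal X)$ and $|\psi_i(\mathbf x)|\le LR_m$. By (5), (13), and the choice of $\lambda$,

$$
A(\mathbf x,\theta_j(T_m))\ge\sum_i\psi_i(\mathbf x)-\frac{LR_m}m+\frac\lambda2\rho(\mathbf x,\mathcal X)\ge F(\mathbf x)+(n+1)\Gamma_m\rho(\mathbf x,\mathcal X)-\frac{LR_m}m .
$$

Since $\kappa_m\ge\kappa_{m+1}$ and $R_m\le C_0b$, it follows that $W_j(T_m)\ge V_j(m)+2aF(\mathbf x)-Cm^{-3/2}$. Substituting both estimates into (18) proves (8), with $e_m=C(m^{-3/2}+\tau_m/m)$. $\square$

The random terms in (8) are transported by matrices with no known mixing rate. The next lemma controls them uniformly.

**Lemma 11.** *Let $Y(s,M)=\big\|\sum_{m=s+1}^M\Pi(T_M,T_m)\zeta(m)\big\|_\infty$ and $Y_s=\sup_{M\ge s}Y(s,M)$. With probability 1, every $Y_s$ is finite and $Y_s\to0$.*

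*Proof.* Azuma's inequality [22] states that a sum of martingale differences bounded by constants $d_m$ exceeds $\varepsilon$ in absolute value with probability at most $2\exp(-\varepsilon^2/(2\sum_m d_m^2))$. For fixed $s<M\le2s$, each coordinate of the sum defining $Y(s,M)$ is of this form, with $\sum_m d_m^2\le Cs^{-1/2}$. Therefore

$$
\mathbb P\Big(\max_{s<M\le2s}Y(s,M)>s^{-1/8}\Big)\le2ns\exp(-s^{1/4}/C).
$$

By the Borel–Cantelli lemma, with probability 1 only finitely many of these events occur. Stochastic matrices do not increase the maximum norm, so $Y(s,M)\le Y(s,s')+Y(s',M)$ for $s\le s'\le M$. Splitting at $2s,4s,\dots$ gives $Y_s\le\sum_{p\ge0}(2^ps)^{-1/8}$ for all large $s$. The same subadditivity shows that the remaining $Y_s$ are finite. $\square$

These lemmas now yield the main theorem.

*Proof of Theorem 5.* Let $U$ be a countable dense subset of $\mathcal X^*$. We work on the event of probability 1 on which Lemmas 10 and 11 hold for every $\mathbf u\in U$. Fix such a $\mathbf u$.

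Iterating (8) from $0$ and dropping the terms with $F$ gives, for every $M$,

$$
\max_{m\le M}R_m^2\le\max_jV_j(0)+Y_0+\Big(1+\max_{m\le M}R_m\Big)\sum_{m\ge1}e_m .
$$

Hence $(R_m)$ is bounded. Consequently,

$$
\Delta_s=\kappa_{s+1}R_s+Y_s+\sum_{m>s}e_m(1+R_{m-1})\to0 .
$$

Iterating (8) from $s$ gives, for all $j$ and $M>s$,

$$
\|\mathbf x_j(T_M)-\mathbf u\|^2+\sum_{m=s+1}^M\frac2m\sum_l[\Pi(T_M,T_m)]_{jl}F(\mathbf x_l(T_m))
\le\sum_l[\Pi(T_M,T_s)]_{jl}\|\mathbf x_l(T_s)-\mathbf u\|^2+\Delta_s. \tag{19}
$$

For each $m$, choose $l_m$ with $\pi_{l_m}(T_m)\ge1/n$, and put $\mathbf v_m=\mathbf x_{l_m}(T_m)$. Let $M\to\infty$ in (19). Assumption 1(a) and Fatou's lemma give $\sum_mF(\mathbf v_m)/m<\infty$, so $\liminf_mF(\mathbf v_m)=0$. The sequence $(\mathbf v_m)$ is bounded and does not depend on $\mathbf u$. It therefore has a cluster point $\mathbf x^*\in\mathcal X^*$, which we choose independently of $\mathbf u$.

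Put $\bar R=\limsup_MR_M(\mathbf u)$. Letting $M\to\infty$ in (19) also gives

$$
\bar R^2\le\sum_l\pi_l(T_s)\|\mathbf x_l(T_s)-\mathbf u\|^2+\Delta_s\le\frac1n\|\mathbf v_s-\mathbf u\|^2+\Big(1-\frac1n\Big)R_s^2+\Delta_s .
$$

Let $s\to\infty$ along a subsequence with $\mathbf v_s\to\mathbf x^*$. We obtain $\bar R\le\|\mathbf x^*-\mathbf u\|$. Thus $\limsup_MR_M(\mathbf x^*)\le2\|\mathbf x^*-\mathbf u\|$ for every $\mathbf u\in U$, and density gives $R_M(\mathbf x^*)\to0$.

Inequality (7) holds on every sample path for every point of $\mathcal X$. Applying it to $\mathbf x^*$ and using $b_m/m\to0$, we conclude that $\mathbf x_i(t)\to\mathbf x^*$ for all $i$.

Finally, by Lemma 8(a), a receiver can recover the sender's counter from its residue modulo $2n$, and the sender's phase from its residue modulo $3$. With the flag, there are $12n$ possible values to transmit. $\square$

*Proof of Corollary 6.* Put $p=\min\{\beta,1-\beta\}^B$ and let $(s,s+B]$ be complete. For each $l$ and $j$, the chain in the definition gives a term of size at least $p$ in the expansion of $[\Pi(s+B,s)]_{jl}$. This term uses row $l$ at a time when $l$ receives, so it is absent from $\Pi^l(s+B,s)$.

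Hence every row sum of $\Pi^l(s+B,s)$ is at most $1-p$. Also, all entries of $\Pi(s+B,s)$ are at least $p$, so this matrix multiplies the difference between the largest and smallest entries of a vector by at most $1-p$. Infinitely many disjoint complete windows give both parts of Assumption 1.

In case (a), every window of length $nB_0$ is complete. Agent $l$ receives in the first block of length $B_0$, and each further block carries its information to a new agent until all are reached.

In case (b), the ergodic theorem shows that each link of the digraph is used infinitely often. So for some $B$ the window $(0,B]$ is complete with positive probability. By the ergodic theorem again, infinitely many of its shifts are complete with probability 1. $\square$

This completes the sufficiency part. We turn to the negative results.

## 5. Necessity Analysis

All instances in this section have $d=1$. Unless stated otherwise, all sets equal $\mathbb R$ and there are no errors. We write $x(t)\in\mathbb R^n$ for the vector of estimates.

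*Proof of Theorem 7.* (a) Take $\phi_i=0$ for all $i$, so that the stepsizes have no effect. Suppose that all such instances are solved.

Without constraints, $x(t)=\Pi(t,0)x(0)$. Convergence to agreement from every initial vector means that $\Pi(t,0)$ tends to a matrix with identical rows. Each $Q(t)$ has determinant $(1-\beta)^{|J_t|}\ne0$. Thus $\Pi(t,s)=\Pi(t,0)\Pi(s,0)^{-1}$ also tends to a matrix with identical rows, which is Assumption 1(a).

Next, let agent $l$ draw $(-\infty,0]$ or $\mathbb R$, each with probability $1/2$, and take $x(0)=\mathbf 1$. Condition (4) holds with $c=2$. We have $0\le x(t)\le\mathbf 1$ and

$$
\mathbb E[x(t)]=\tfrac12\big(Q(t)+Q^l(t)\big)\mathbb E[x(t-1)] .
$$

The matrix on the right dominates both $Q(t)/2$ and $Q^l(t)$ entrywise. Therefore $\mathbb E[x(t)]\ge2^{-s}\Pi^l(t,s)\mathbf 1$ for $t\ge s$. Convergence to $\mathcal X^*=(-\infty,0]$ forces $\mathbb E[x(t)]\to0$, which gives Assumption 1(b).

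(b) Both schedules have period $4$ and a single receiver at each time:

| Position in the period | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| First schedule | $2\to1$ | $3\to1$ | $1\to2$ | $1\to3$ |
| Second schedule | $3\to1$ | $3\to1$ | $1\to2$ | $2\to3$ |

Corollary 6(a) applies to both. The reception times are the same, so the stepsize $\alpha(t)$ used at time $t$ is the same for both schedules and all instances. Suppose that every instance is solved on both schedules. Put

$$
S_r=S_r(N)=\sum_{q=0}^{N-1}\alpha(4q+r),\qquad r=1,\dots,4 .
$$

The costs $\phi_i(x)=|x|$, with arbitrarily large initial points, force $\sum_t\alpha(t)=\infty$.

For either schedule, $\pi(t)$ has period $4$, and it is positive by the proof of Corollary 6. Let $p_r>0$ be the entry of $\pi(r)$ belonging to the receiver at time $r$. Take linear costs $\phi_i(x)=s_ix$ with $s_1+s_2+s_3=0$. Since $\pi(t-1)^\top=\pi(t)^\top Q(t)$,

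$$
\pi(4N)^\top x(4N)=\pi(0)^\top x(0)-s_1(p_1S_1+p_2S_2)-s_2p_3S_3-s_3p_4S_4 .
$$

The left side is bounded for every such choice of slopes. Hence the three quantities $p_1S_1+p_2S_2$, $p_3S_3$, and $p_4S_4$ have bounded differences. Their sum tends to infinity, so their ratios tend to $1$.

The vector $\pi(r-1)$ is obtained from $\pi(r)$ by moving mass $\beta p_r$ from the receiver to the sender. Over one period these transfers cancel at each agent. For the first schedule this gives $p_1=p_3$ and $p_2=p_4$, and therefore

$$
\frac{S_1}{S_3}+\frac{S_2}{S_4}\to1. \tag{20}
$$

For the second schedule, with weights $p'_r$, it gives $p'_1+p'_2=p'_3=p'_4$, and therefore

$$
\frac{S_4}{S_3}\to1,\qquad \frac{p'_1S_1+p'_2S_2}{(p'_1+p'_2)S_3}\to1. \tag{21}
$$

By (20) and the first limit in (21), $(S_1+S_2)/S_3\to1$. The second ratio in (21) then has upper limit at most $\max\{p'_1,p'_2\}/(p'_1+p'_2)<1$, a contradiction.

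(c) Consider two instances with the same initial points. In the first, all costs are $|x+1|$ and exact subgradients $g^-(x)$ are returned. A rule that solves it drives the estimates to $-1$ with probability 1.

In the second, all costs are $|x-1|$, with subgradients $g^+(x)$. At time $t$, agent $i$ observes

$$
g^-(z)+\frac{\chi_i(t)}{\nu_t}\big(g^+(z)-g^-(z)\big),\qquad z=z_i(t),
$$

where the $\chi_i(t)$ are independent Bernoulli variables with mean $\nu_t=2^{-t}/(2n)$. The error has conditional mean zero, and its conditional absolute moment is $2(1-\nu_t)|g^+(z)-g^-(z)|\le4$.

With probability at least $1/2$, all $\chi_i(t)$ vanish. On that event the run coincides with the run on the first instance and converges to $-1$, although the only optimal point is $1$. $\square$

## 6. Conclusion

We have characterized the broadcast schedules on which the random projection recursion of [1] can be made to solve every instance. One stepsize rule, using one real number and $O(\log n)$ bits per message, gives convergence of every agent with probability 1 on all of them. It allows private constraint sets, costs of arbitrary growth away from the feasible set, and errors of infinite variance. The original stepsizes provably do not extend this far.

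The rule needs labeled agents, and the schedule must not react to the sampled errors or constraints. The result is asymptotic: Assumption 1 permits arbitrarily long pauses, so it implies no rate in terms of $t$.

## References

[1] J. Zhu, P. Xie, Q. Wu, M. Zhang, R. Zheng, J. Guan, and C. Xu, "Distributed constrained stochastic subgradient algorithms based on random projection and asynchronous broadcast over networks," Hindawi, 2017.

[2] M. Rabbat and R. Nowak, "Distributed optimization in sensor networks," in *Proceedings of IPSN*, pp. 20–27, 2004.

[3] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Transactions on Automatic Control*, vol. 55, no. 4, pp. 922–938, 2010.

[4] A. Nedić, "Random algorithms for convex minimization problems," *Mathematical Programming*, vol. 129, no. 2, pp. 225–253, 2011.

[5] S. Lee and A. Nedić, "Distributed random projection algorithm for convex optimization," *IEEE Journal of Selected Topics in Signal Processing*, vol. 7, no. 2, pp. 221–229, 2013.

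[6] S. Lee and A. Nedić, "Asynchronous gossip-based random projection algorithms over networks," *IEEE Transactions on Automatic Control*, vol. 61, no. 4, pp. 953–968, 2016.

[7] T. C. Aysal, M. E. Yildiz, A. D. Sarwate, and A. Scaglione, "Broadcast gossip algorithms for consensus," *IEEE Transactions on Signal Processing*, vol. 57, no. 7, pp. 2748–2761, 2009.

[8] A. Nedić, "Asynchronous broadcast-based convex optimization over a network," *IEEE Transactions on Automatic Control*, vol. 56, no. 6, pp. 1337–1351, 2011.

[9] A. Aghajan and B. Touri, "Distributed optimization over dependent random networks," arXiv:2010.01956.

[10] W. Li, Z. Chen, Y. Lou, and Y. Hong, "Convergence properties of the distributed projected subgradient algorithm over general graphs," arXiv:2103.16993.

[11] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Transactions on Automatic Control*, vol. 60, no. 3, pp. 601–615, 2015.

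[12] V. S. Mai and E. H. Abed, "Distributed optimization over directed graphs with row stochasticity and constraint regularity," arXiv:1806.07081.

[13] Y. Lou, Y. Hong, L. Xie, G. Shi, and K. H. Johansson, "Nash equilibrium computation in subnetwork zero-sum games with switching communications," arXiv:1312.7050.

[14] P. Xie, K. You, R. Tempo, S. Song, and C. Wu, "Distributed convex optimization with inequality constraints over time-varying unbalanced digraphs," arXiv:1612.09029.

[15] L. Liang, Y. Song, and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

[16] A. Nedić and D. P. Bertsekas, "Incremental subgradient methods for nondifferentiable optimization," *SIAM Journal on Optimization*, vol. 12, no. 1, pp. 109–138, 2001.

[17] E. W. Dijkstra, W. H. J. Feijen, and A. J. M. van Gasteren, "Derivation of a termination detection algorithm for distributed computations," *Information Processing Letters*, vol. 16, no. 5, pp. 217–219, 1983.

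[18] J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra, "Why are adaptive methods good for attention models?" in *Advances in Neural Information Processing Systems*, vol. 33, 2020.

[19] D. Blackwell, "Finite non-homogeneous chains," *Annals of Mathematics*, vol. 46, no. 4, pp. 594–599, 1945.

[20] H. H. Bauschke, "A norm convergence result on random products of relaxed projections in Hilbert space," *Transactions of the American Mathematical Society*, vol. 347, no. 4, pp. 1365–1373, 1995.

[21] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, no. 4, pp. 263–265, 1952.

[22] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Mathematical Journal*, vol. 19, no. 3, pp. 357–367, 1967.
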